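# Which State Variables Let Algorithms Collude? Undecidability in One Market and an Exact Test Across Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms use actor-critic Q-learning with an exact critic, polynomially decreasing stepsizes and Gaussian exploration. They condition on a finite, payoff-irrelevant state variable whose transitions are linear in each firm's action over a monitored range. I show that in the linear Cournot duopoly, the state variable alone can make learning follow any rational polynomial differential equation with a rest point at the origin, slowed down and confined to a cube. Whether the algorithms collude is undecidable. This holds even under the promise that the outcome is almost surely nearly competitive or almost surely collusive, whatever the initial policies. In contrast, a polynomial-time test determines exactly which of these state variables lead to the stage-game Nash equilibrium in every smooth dominant-diagonal duopoly played on the monitored range.

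**JEL classification.** C73, D43, D83, L41.

**Keywords.** Multi-Agent Reinforcement Learning, Collusion, State Variables, Undecidability.

## 1. Introduction

A firm that hands its decisions to a learning algorithm chooses an updating rule and the data on which policies may condition. Simulations show that standard rules can learn to collude when the data include past play (Calvano et al. (2020)). An authority may be able to inspect both choices before deployment. Can it tell whether collusion will follow?

Possnig (2022) gives this question a precise form. He describes the data by a finite state variable and relates actor-critic learning to a state-dependent best-response dynamic. In a Cournot game, recalling the last price leaves competition locally stable, while a two-state "direction-switching" variable can make it unlearnable. He proposes categorizing state variables by their capacity to produce collusion, so that an authority knows which ones to restrict.

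There are two versions of this problem. The authority may judge a state variable in a given market, or it may clear the variable for all markets at once. I solve both for linear state variables, using the exact-critic recursion with Gaussian exploration that Possnig simulates.

**In a given market, no computable categorization exists.** Fix the linear Cournot duopoly and the learning rule. Theorem 1 shows that direction-switching variables can be wired together so that the firms' quantities follow a prescribed polynomial differential equation. Theorem 2 uses this to turn any Diophantine equation into a state variable. If the equation has no solution, play is eventually nearly competitive. If it has one, the firms eventually restrict output and support the restriction by price wars. Both conclusions hold with probability one from every initial policy. Complete knowledge of the market, the code and the data therefore does not make collusion predictable.

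**Across markets, there is an exact categorization.** Theorem 3 gives a polynomial-time procedure that merges states. If all states merge, learning converges almost surely to the stage-game Nash equilibrium in every smooth dominant-diagonal duopoly played on the monitored range. Otherwise some such market has an attracting collusive equilibrium. Any finite recall of linear signals passes the test.

### Relation to the Literature

Firstly, a growing literature identifies conditions for algorithmic collusion. Possnig (2026) studies how monitoring and market primitives determine stability. Ashkenazi-Golan et al. (2024) prove folk theorems based on local convergence, and Wang and Wu (2026) obtain collusion as the stochastically stable outcome of belief testing. Harrington (2018) proposes prohibiting algorithms on the basis of inspection and testing, and Eschenbaum and Meylahn (2026) audit policies that have already been learned. I ask what an inspection can establish before learning takes place.

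Secondly, Andrade, Frongillo, and Piliouras (2021, 2022) embed polynomial flows in the replicator dynamic and deduce that reachability is undecidable. This is the closest precedent for Theorems 1 and 2, and I share their plan of embedding first and reducing second. They design the payoff matrix and follow a noiseless, continuous-time trajectory from an exactly specified point. Here payoffs are fixed, learning is discrete and noisy, and the initial condition is arbitrary. Korda (2026) and Shevchenko, Liu, and Liu (2026) prove that stability of polynomial vector fields is undecidable. Their results do not identify the almost sure outcome of a noisy process, and I do not use them. I use the theorem of Matiyasevich (1970) and the device of Richardson (1968) for enforcing integrality with sine functions.

Thirdly, the merging procedure is related to the payoff-relevant partition of Maskin and Tirole (2001) and to the unraveling of bounded memory in Bhaskar, Mailath, and Morris (2013). Cole and Kocherlakota (2005) also show that finite memory can destroy cooperation. These results concern equilibrium. Theorem 3 is a necessary and sufficient condition for global convergence of learning.

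Section 2 defines the model. Sections 3 to 5 state the results, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Multi-Agent Reinforcement Learning

There are two firms, and $j$ denotes the rival of $i$. Each chooses an action in a compact interval $A\supseteq[-1,1]$, has a smooth stage payoff $u^i(a^i,a^j)$, and discounts by $\delta\in(0,1)$. I call $[-1,1]$ the *monitored range*. Write $[x]=\max\{-1,\min\{1,x\}\}$, applied coordinatewise to vectors, and let $\|\cdot\|$ be the maximum norm.

**Definition 1.** A *linear state variable* is a finite set $S$ with matrices $T_0,T_1,T_2$ such that
$$T(a)=T_0+[a^1]T_1+[a^2]T_2$$
is a transition matrix on $S$ for every action profile $a$. It is *rational* if the three matrices are, and *positive* if every $T(a)$ has positive entries.

For example, a public signal may have probabilities that are affine in the monitored actions, with the state updated from the signal by any finite automaton. Both firms observe the state, and it does not enter payoffs.

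A policy is a vector $\rho^i\in\mathbb R^S$. An entry outside $A$ is played as the nearest point of $A$. Given $\rho^j$, the value function of firm $i$ solves
$$V^i(s)=\max_{a\in A}\Big\{u^i(a,\rho^j(s))+\delta\sum_{s'}T_{ss'}(a,\rho^j(s))V^i(s')\Big\}.\tag{1}$$
The expression in braces is the critic. Let $B^i(\rho)(s)$ be its smallest maximizer. Fixed points of $B=(B^1,B^2)$ are Markov-perfect equilibria.

**Definition 2.** *Actor-critic Q-learning* is the recursion
$$\rho_{t+1}=\rho_t+\alpha_t\big(B(\rho_t)-\rho_t+M_{t+1}\big),\qquad t\ge1.\tag{2}$$

I maintain the following throughout.

**Assumption 1.** The stepsizes are $\alpha_t=t^{-\gamma}$ for a fixed $\gamma\in(1/2,1)$. The coordinates of $M_t$ are independent across states, firms and time, and are centered Gaussian with a common positive variance.

This is equation (15) of Possnig (2022), where $\gamma=0.6$. Write $\tau_t=\sum_{k<t}\alpha_k$.

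## 3. Limiting Behavior

In this section and the next, profits are
$$q^i(3-q^1-q^2),\qquad q^i\in[0,3/2].$$
This is the symmetric Cournot duopoly with linear demand and constant marginal cost, in units where the Nash quantity is $1$. Fix a rational $\delta$. For a rational $h\in(0,\delta/6)$, measure actions by $a^i=(1-q^i)/h$, so that the monitored quantities are $[1-h,1+h]$. Theorems 1 and 2 also hold if quantities are restricted to this range.

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R^d$ be polynomial, with rational coefficients and $f(0)=0$. For every rational $\varepsilon>0$ below a computable threshold, one can compute a positive rational linear state variable, with distinguished states $1^+,\dots,d^+$, such that:*

*(i) The dynamic $\dot\rho=B(\rho)-\rho$ has a forward invariant set on which both firms take the same actions $x$ in the distinguished states, every $x\in[-1,1]^d$ occurs, and*
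$$\dot x=[x+\varepsilon f(x)]-x.$$

*(ii) From every initial profile, almost surely, there is a Lipschitz path $x(\tau)$ with $\rho^i_t(k^+)=x_k(\tau_t)+O(t^{-1/4})$ for all $i,k$, and*
$$\dot x=[x+\varepsilon f(x)]-x+O(\tau^{-1/2}).\tag{3}$$

Wherever $x+\varepsilon f(x)$ lies in the cube, the equation in (i) is exactly $\dot x=\varepsilon f(x)$. The learning dynamic of this one market can therefore contain, for instance, a rescaled Lorenz flow. The condition $f(0)=0$ reflects the fact that repeating the stage-game Nash equilibrium is always a rest point.

**Proof Sketch of Theorem 1.** In a direction-switching pair of states, the firms come to take opposite actions $x$ and $-x$. The difference between the two continuation values is then exactly linear in $x$. If the pair's sensitivity is placed at its stability threshold, every $x$ sustains itself, so the pair stores a number. The sum of the two values contains a quadratic term, because the critic maximizes a quadratic profit. Other states can read both terms by making their transitions to the pair depend on output. Linear combinations and squares generate all polynomials that vanish at zero. Appendix B gives the full proof.

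## 4. Predicting Collusion in a Cournot Game

**Definition 3.** A profile *plays $q$ up to $\eta$* if its stationary distribution gives probability at least $1-\eta$ to states in which both quantities are within $\eta$ of $q$.

Let $q^C=1-\delta/6$. At $q^C$ each firm earns $(1-\delta/6)(1+\delta/3)>1$. As $\delta\to1$, the gain over competition approaches eight ninths of the monopoly gain.

**Theorem 2.** *Fix a rational $\delta$, the exponent $\gamma$, and $\eta>0$. There are a rational $h$ and an algorithm that turns each integer polynomial $P$ into a positive rational linear state variable with the following property. From every initial profile, almost surely:*

*(i) If $P$ has no integer zero, then $\rho_t$ plays the Nash quantity up to $\eta$ for all large $t$.*

*(ii) If $P$ has an integer zero, then $\rho_t$ plays $q^C$ up to $\eta$ for all large $t$.*

*(iii) In both cases, every limit point of $\rho_t$ is a Markov-perfect equilibrium.*

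The collusion in (ii) has the carrot-and-stick form. The firms spend almost all their time in one state with low output. Expanding output there raises the probability of a state in which both produce more than the Nash quantity.

**Proof Sketch of Theorem 2.** Rarely visited states search for a zero of $P$. The search must work from any initial policy and survive the noise, so it runs repeatedly and forgets old errors. A slowly vanishing coordinate determines how far and how fast it searches. Almost surely this coordinate vanishes much more slowly than the noise. Each discovery of a zero pushes the frequently visited states toward collusion, and without discoveries they drift to competition. Appendix C gives the full proof.

**Corollary 1.** *Fix $\delta,\gamma$ as above and $\eta<\delta/12$. There is an integer $N$ such that no algorithm distinguishes the following cases, given a positive rational linear state variable with at most $N$ states and the promise that one case holds:*

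- *from every initial profile, almost surely, $\rho_t$ eventually plays the Nash quantity up to $\eta$;*
- *from every initial profile, almost surely, $\rho_t$ eventually plays $q^C$ up to $\eta$.*

*Moreover, no sound system of mechanically checkable certificates covers all state variables of the first kind.*

*Proof.* The cases are exclusive. By Matiyasevich (1970), the existence of an integer zero is undecidable, already for some fixed degree and number of variables. The number of states in Theorem 2 is bounded in terms of these two numbers and $\gamma$. If certificates existed, enumerating certificates and integer points in parallel would decide whether $P$ has a zero. ∎

In particular, no algorithm computes the probability of collusion with error below $1/2$ on every input.

## 5. State Variables That Are Safe in Every Market

I now hold the state variable and $\delta$ fixed, and let the market vary.

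**Definition 4.** A market is *regular* if $A=[-1,1]$ and payoffs are twice continuously differentiable with $|u^i_{ij}|<-u^i_{ii}$ everywhere.

Subscripts denote derivatives in the two firms' actions. Static best responses are contractions, so there is a unique stage-game Nash equilibrium.

Define
$$K_i=\delta T_i(I-\delta T_0)^{-1},\qquad i=1,2.$$
For a partition $\mathcal P$ of $S$, let $\mathbb R^{\mathcal P}$ be the vectors that are constant on its blocks. Start from the partition $\mathcal P_0$ into singletons. Put $s$ and $s'$ in the same block of $\mathcal P_{k+1}$ if
$$\sum_{z\in C}K_i(s,z)=\sum_{z\in C}K_i(s',z)\quad\text{for all }C\in\mathcal P_k\text{ and }i=1,2.\tag{4}$$
In words, two states merge when an action has the same effect in both on the discounted time spent in each current block. By induction each partition coarsens the previous one, so the sequence stops within $|S|$ steps. The state variable *unravels* if the final partition has one block. For rational data this can be checked in polynomial time.

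**Theorem 3.** *Fix a linear state variable and $\delta\in(0,1)$.*

*(i) If the variable unravels, then in every regular market and from every initial profile, $\rho_t$ converges almost surely to the stage-game Nash equilibrium in every state.*

*(ii) Otherwise, some regular market has an asymptotically stable Markov-perfect equilibrium in which both firms earn at least their Nash payoff in every state, and strictly more in some. From every initial profile, $\rho_t$ converges to it with positive probability.*

If $T_0$ is irreducible, both firms' long-run profits in (ii) are strictly above the Nash level. The proof is in Appendix D.

**Corollary 2.** *Suppose the state records the last $L$ realizations of a finite signal whose probabilities are affine in current actions. Then in every regular market, for all $L$ and $\delta$, learning converges almost surely to the stage-game Nash equilibrium.*

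*Proof.* Each of $T_0,T_1,T_2$ maps functions of the last $l\ge1$ signals to functions of the last $l-1$. Hence vectors in $\mathbb R^{\mathcal P_k}$ depend only on the last $L-k$ signals, and $\mathcal P_L$ has one block. ∎

Possnig's one-period recall result allows nonlinear signals but is local. With linear signals, Corollary 2 gives global convergence for every length of recall.

## 6. Conclusion

Linear state variables can be categorized exactly if the standard is safety in every regular market. If the standard is the outcome in a given market, no computable categorization exists, even for the linear Cournot duopoly. This gives a reason to regulate the inputs of algorithms by general rules.

The impossibility is a worst-case result. Its state variables are large, are tuned to the market, and respond to the two firms' quantities separately. The proofs use an exact critic and simultaneous updates in all states. I make no claim about critics with a persistent bias, or about undecidability when only the market price is observed.

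## References

Andrade, G. P., R. Frongillo, and G. Piliouras (2021). "Learning in Matrix Games can be Arbitrarily Complex". *Conference on Learning Theory*.

— (2022). "No-Regret Learning in Games is Turing Complete". arXiv:2202.11871.

Ashkenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig (2024). "The Bounds of Algorithmic Collusion: Q-learning, Gradient Learning, and the Folk Theorem". arXiv:2411.12725.

Bhaskar, V., G. J. Mailath, and S. Morris (2013). "A Foundation for Markov Equilibria in Sequential Games with Finite Social Memory". *Review of Economic Studies* 80.

Brandière, O. and M. Duflo (1996). "Les algorithmes stochastiques contournent-ils les pièges?" *Annales de l'IHP, Probabilités et Statistiques* 32.

Calvano, E., G. Calzolari, V. Denicolò, and S. Pastorello (2020). "Artificial Intelligence, Algorithmic Pricing, and Collusion". *American Economic Review* 110.

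Chung, K. L. (1954). "On a Stochastic Approximation Method". *Annals of Mathematical Statistics* 25.

Cole, H. L. and N. R. Kocherlakota (2005). "Finite Memory and Imperfect Monitoring". *Games and Economic Behavior* 53.

Eschenbaum, N. and J. M. Meylahn (2026). "Auditing Algorithmic Collusion from Strategy Graphs". arXiv:2608.07098.

Harrington, J. E. (2018). "Developing Competition Law for Collusion by Autonomous Artificial Agents". *Journal of Competition Law and Economics* 14.

Korda, M. (2026). "Lyapunov Stability of Polynomial Vector Fields is Undecidable". arXiv:2609.22058.

Maskin, E. and J. Tirole (2001). "Markov Perfect Equilibrium I: Observable Actions". *Journal of Economic Theory* 100.

Matiyasevich, Y. (1970). "Enumerable Sets are Diophantine". *Soviet Mathematics Doklady* 11.

Pemantle, R. (1990). "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations". *Annals of Probability* 18.

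Possnig, C. (2022). "Reinforcement Learning and Collusion". Working paper, University of British Columbia.

— (2026). "Monitoring, Market Primitives, and the Stability of Algorithmic Collusion". Working Paper 26005, University of Waterloo.

Richardson, D. (1968). "Some Undecidable Problems Involving Elementary Functions of a Real Variable". *Journal of Symbolic Logic* 33.

Shevchenko, I. O., J. Liu, and X. Liu (2026). "Global Asymptotic Stability of Homogeneous Polynomial Vector Fields is Undecidable". arXiv:2610.12434.

Wang, H. and M. Wu (2026). "How Learning Selects Equilibria and When It Leads to Collusion". arXiv:2610.36306.

## Appendix A. Removing the Noise

Constants in $O(\cdot)$ may depend on the sample path. Differential relations hold for almost every time. The first lemma is a standard estimate of the type in Chung (1954).

**Lemma 1.** *Let $y_t\ge0$ and $c>0$, and suppose $y_{t+1}\le(1-c\alpha_t)y_t+\alpha_te_t$ for large $t$. If $e_t\to0$, then $y_t\to0$. If $e_t=O(t^{-b})$ with $b>0$, then $y_t=O(t^{-b})$.*

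*Proof.* The first claim follows from $\sum\alpha_t=\infty$. For the second, $Ct^{-b}$ satisfies the reverse inequality for large $C$ and $t$, because $t\alpha_t\to\infty$. ∎

Let $\xi_1=0$ and $\xi_{t+1}=(1-\alpha_t)\xi_t+\alpha_tM_{t+1}$. By Lemma 1, the coordinates of $\xi_t$ have variance $O(t^{-\gamma})$. Gaussian tail bounds and the Borel–Cantelli lemma give, almost surely,
$$\xi_t=O(t^{-1/4}),\qquad M_t=O(\log t).$$
The process $\tilde\rho_t=\rho_t-\xi_t$ satisfies
$$\tilde\rho_{t+1}=(1-\alpha_t)\tilde\rho_t+\alpha_tB(\rho_t).\tag{5}$$
Since $\tau_t\asymp t^{1-\gamma}$, both $t^{-1/4}$ and $\alpha_t$ are $O(\tau_t^{-1/2})$.

## Appendix B. Proof of Theorem 1

### B.1. Cells

Cournot profit equals $1+h^2u^i$, where
$$u^i=a^j/h-(a^i)^2-a^ia^j.$$
I work with $u^i$, which gives the same map $B$. Let $\lambda=1-6h/\delta\in(0,1)$.

The state space is a union of *cells* $g=\{g^+,g^0,g^-\}$. Let $\nu$ be any positive rational distribution on $S$, and let $\mathbf e_s$ be the unit vector of state $s$. From $g^\sigma$, with $\sigma\in\{+1,0,-1\}$, the next state has distribution
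$$\frac{1-\lambda}{2}(\mathbf e_{g^+}+\mathbf e_{g^-})+\lambda\nu+\sigma\big([a^1]c_g^1+[a^2]c_g^2\big).\tag{6}$$
The vectors $c^i_g\in\mathbb R^S$ are chosen below. Each sums to zero over every cell.

Put $\theta_g^i=\delta c_g^i\cdot V^i$ and $\chi_g^i=\delta c_g^j\cdot V^i$. If the rival plays $x$ in $g^\sigma$, firm $i$ maximizes
$$x/h-a^2-ax+\sigma\theta_g^i[a]+\sigma\chi_g^i[x]\tag{7}$$
plus a term common to the three states of the cell. Outside $[-1,1]$, only $-a^2-ax$ varies with $a$. Every maximizer therefore has $|a|\le\max\{1,|x|/2\}$. For $|x|\le2$ the unique maximizer is
$$B^i(\rho)(g^\sigma)=\big[(\sigma\theta_g^i-x)/2\big].\tag{8}$$
The Bellman operator is a contraction, so $V^i$ is Lipschitz in $\rho^j$. Hence $B$ is Lipschitz on $\{\|\rho\|\le2\}$.

Call a policy *odd* if it has the form $\rho^j(g^\sigma)=\sigma x_g$. Define
$$O_g=\frac{h}{2\delta}(\mathbf e_{g^+}-\mathbf e_{g^-}),\qquad E_g=\frac1{2\delta}(\mathbf e_{g^+}+\mathbf e_{g^-}-2\mathbf e_{g^0}),$$
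and let $\Psi(z)=\max_{|a|\le1}(za-a^2)$. This function is even and equals $z^2/4$ for $|z|\le2$.

Suppose $\rho^j$ is odd and $\|\rho^j\|\le1$. The maximum of (7) is $0$ in $g^0$, and is $\pm x_g/h+\Psi(\theta_g^i-x_g)+\chi_g^ix_g$ in $g^\pm$. Therefore, whatever the vectors $c$,
$$\delta O_g\cdot V^i=x_g,\qquad \delta E_g\cdot V^i=\Psi(\theta_g^i-x_g)+\chi_g^ix_g.\tag{9}$$

### B.2. Construction

Create one cell for each coordinate $k=1,\dots,d$, called a *register*. Since $f_k(0)=0$ and $4yz=(y+z)^2-(y-z)^2$, each $f_k$ can be computed from the variables occurring in it by rational linear combinations and squarings. For each $k$, each firm $i$, and each squaring in this computation, create one more cell, called a *gate* of $k$ owned by $i$. This fixes $S$. Now fix $\nu$.

Let $x=(x_1,\dots,x_d)$ be the rival's register values. Say that a vector $R$ *reads* a polynomial $\ell$ for firm $i$ if $R$ sums to zero over each cell and $\delta R\cdot V^i=\ell(x)$ for every odd $\rho^j$ with $\|\rho^j\|\le1$. By (9), $O_k$ reads $x_k$. Reading is preserved by linear combinations.

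Treat the gates in the order of computation. Suppose gate $g$, owned by $i$, must square a polynomial $\ell$ read by $R$. Choose a rational $\kappa>0$ such that $|\kappa\ell|\le1$ on $[-1,1]^d$ and $4\kappa\|R\|<\lambda\min\nu$. Set
$$c_g^i=O_g+2\kappa R,\qquad c_g^j=0,\qquad \ell_g=\kappa\ell.$$
Then $\chi_g^i=0$ and $\theta_g^i-x_g=2\ell_g(x)$. By (9), $\kappa^{-2}E_g$ reads $\ell^2$.

This produces vectors $R_k^i$ that read $f_k$ for firm $i$. Take $\varepsilon$ so small that $4\varepsilon\|R_k^i\|<\lambda\min\nu$ for all $i,k$, and $\varepsilon f$ is $\tfrac12$-Lipschitz on $[-2,2]^d$. Set
$$c_k^i=3O_k+2\varepsilon R_k^i.$$

To check that (6) is positive, note that $h/(2\delta)=(1-\lambda)/12$. The terms $3O_k$ or $O_g$ change the two entries with mass $(1-\lambda)/2$ by at most that mass. The remaining terms change any entry by less than $\lambda\min\nu$.

Consider an odd profile with $\|\rho\|\le1$ and register values $x^1,x^2$. By (8), $B(\rho)$ is odd, and
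$$B^i(k^+)=[x_k^j+\varepsilon f_k(x^j)]\tag{10}$$
at each register. At a gate owned by $i$,
$$B^i(g^+)=\ell_g(x^j),\qquad B^j(g^+)=-\rho^i(g^+)/2.\tag{11}$$
Let $\mathcal M$ be the subspace of odd profiles with $x^1=x^2$. The convex set $\mathcal M\cap\{\|\rho\|\le1\}$ is mapped into itself by $B$. Together with (10), this proves (i).

### B.3. Convergence from any initial profile

The bound $\|B(\rho)\|\le\max\{1,\|\rho\|/2\}$, equation (5) and Lemma 1 give $\|\tilde\rho_t\|\le1+O(t^{-1/4})$. As $B$ is Lipschitz, formulas valid on the unit cube apply to $\rho_t$ with error $O(t^{-1/4})$.

Let $e_t$ be the largest of the numbers $|\tilde\rho_t^i(g^+)+\tilde\rho_t^i(g^-)|$ and $|\tilde\rho_t^i(g^0)|$. The map $[\cdot]$ is odd and 1-Lipschitz, so (8) gives
$$e_{t+1}\le(1-\alpha_t/2)e_t+\alpha_tO(t^{-1/4}).$$
Thus $e_t=O(t^{-1/4})$. With $x^i_t=(\tilde\rho_t^i(k^+))_k$, equation (10) now yields
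$$x^i_{t+1}=(1-\alpha_t)x^i_t+\alpha_t\big([x_t^j+\varepsilon f(x_t^j)]+O(t^{-1/4})\big).\tag{12}$$

Let $\Delta_t=x_t^1-x_t^2$. For each $k$ there is $\vartheta\in[0,1]$, a difference quotient of $[\cdot]$, such that
$$\Delta_{t+1,k}=\big(1-(1+\vartheta)\alpha_t\big)\Delta_{t,k}-\alpha_t\vartheta\varepsilon\big(f_k(x_t^1)-f_k(x_t^2)\big)+\alpha_tO(t^{-1/4}).$$
Hence $\|\Delta_{t+1}\|\le(1-\alpha_t/2)\|\Delta_t\|+\alpha_tO(t^{-1/4})$ for large $t$. By Lemma 1,
$$\operatorname{dist}(\rho_t,\mathcal M)=O(t^{-1/4}).\tag{13}$$
The linear interpolation of $x_t^1$ at times $\tau_t$ satisfies (3), by (12). This proves (ii). ∎

### B.4. Subsystems

Call a set $\mathcal C$ of registers *closed* if the polynomials $f_k$, $k\in\mathcal C$, involve only variables in $\mathcal C$. Let $\rho^{\mathcal C}$ be the restriction of a profile to these registers and their gates. I use $\mathcal M$ also for the restricted subspace.

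**Lemma 2.** *Let $\mathcal C$ be closed, and let $\Lambda$ be the spectrum of $\varepsilon Df_{\mathcal C}(0)$.*

*(a) The restriction of $B(\rho)-\rho$ is a function $F(\rho^{\mathcal C})$. It vanishes at zero. Near zero it is analytic and maps $\mathcal M$ into $\mathcal M$.*

*(b) The spectrum of $DF(0)$ on $\mathcal M$ consists of $\Lambda$ and possibly $-1$. On the quotient by $\mathcal M$ it is $(-2-\Lambda)\cup\{-1/2,-3/2\}$.*

*(c) Almost surely, if the register values in $\mathcal C$ tend to zero, then so does $\rho_t^{\mathcal C}$. If they are $O(t^{-c})$ with $0<c\le1/4$, then so is $\rho_t^{\mathcal C}$.*

*Proof.* From these cells, any outside state $s$ is reached with probability $\lambda\nu(s)$, whatever the current state and actions. Outside values therefore shift all inside values by one constant and do not affect maximizers. Near zero the maximizers are interior and the Bellman equation is polynomial. It is a contraction in $V^i$, so the implicit function theorem makes $V^i$ analytic. With (10) and (11), this gives (a).

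The linearization is block triangular. By (8), each deviation from oddness obeys $\dot e^i=-e^i-e^j/2$, which gives $-1/2$ and $-3/2$. By (10), differences of register values give $-2-\Lambda$, and common values give $\Lambda$. By (11), gates give $-1$. This proves (b).

For (c), apply Lemma 1 and (11) first to the owner's action in each gate and then to the rival's, using $\ell_g(0)=0$. ∎

## Appendix C. Proof of Theorem 2

### C.1. The search equation

Let $P$ have $n$ variables. We may assume it is not constant. For $X=(X_0,\dots,X_n)$ define the polynomial
$$G(X)=\big(X_0^{\deg P}P(X_1/X_0,\dots,X_n/X_0)\big)^2+(X_0-3)^2.$$
Write $|\cdot|$ for the Euclidean norm and $|\sin X|^2=\sum_k\sin^2X_k$. Compute a positive integer $C$ such that $W(X)=C(1+|X|^2)^{\deg G}$ satisfies $W(X)\ge4|\nabla G(X')|^2$ whenever $\|X'-X\|\le2$.

Suppose $P$ has no integer zero. Then $G\ge1$ on the lattice $\pi\mathbb Z^{n+1}$. The lattice point nearest to $X$ is within distance $\frac\pi2|\sin X|$, so $G(X)\ge1-\sqrt{W(X)}\,|\sin X|$. It follows that
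$$G(X)+W(X)|\sin X|^2\ge3/4\quad\text{for all }X.\tag{14}$$

Suppose instead that $P$ has an integer zero $n^*$. At $X^*=\pi(1,n^*)$, the sines vanish and $G=(\pi-3)^2$. There is then a cube $U=\prod_kU_k$ around $X^*$ with
$$G(X)+3W(X)|\sin X|^2\le1/5\quad\text{on }U.\tag{15}$$

The search equation has real variables $r,v,y$ and complex variables $w_k,z_k$ for $k=0,\dots,n$. Each complex variable uses two registers. Abbreviate
$$p=r^2,\qquad X_k=(\operatorname{Re}w_k/p)^3,\qquad H=G(X)+9p^{-2}W(X)\sum_k(\operatorname{Im}z_k)^2.$$
Let $b=6\deg G+3$. Then $p^{b-3}G(X)$ and $p^{b-3}W(X)$ are polynomials in $p$ and the $\operatorname{Re}w_k$. So $p^bH$ is a nonnegative polynomial divisible by $p$. Put
$$\omega_k=p^{b+3+2k},\qquad\mu=p\,\omega_n,\qquad\beta=p^b\mu,\qquad L=2b+2n+6,$$
so that $\beta=p^{L-2}$. Let $\vartheta=(\gamma-1/2)/2$, and take the least odd integer $m>16L$ with $(m-1)\vartheta>1/2$. Define $f$ as the right side of
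$$
\begin{aligned}
\dot r&=-r^m,\\
\dot w_k&=(1-|w_k|^2)w_k+\mathrm i\,\omega_kw_k,\\
\dot z_k&=-3\mathrm i\,\omega_kp^{-3}(\operatorname{Re}w_k)^2(\operatorname{Im}w_k)\,z_k+\beta(1-z_k),\\
\dot v&=p^b\big((\tfrac12-H)v-v^3+\mu\big),\\
\dot y&=v^2(1-y)-\mu y.
\end{aligned}\tag{16}
$$
This field is polynomial, has rational coefficients, and vanishes at zero. Its dimension and degree are bounded in terms of $n$, $\deg P$ and $\gamma$. Hence so is the number of states.

Here $r$ is the clock. The oscillators $w_k$ move $X$ through a growing cube, and $z_k$ computes a multiple of $\sin X_k$. The variable $v$ detects zeros, and $y$ is the output.

Choose $h$ close to $\delta/6$, so that $\lambda$ is small in terms of $\eta$. Apply Appendix B to $x\mapsto f((1+\lambda)x)/(1+\lambda)$. Let $\nu$ give mass at least $1-\lambda$ to the register of $y$. Take $\varepsilon$ small enough that also $\|\varepsilon f\|\le\lambda/2$ on $[-4,4]^d$.

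Multiply the path in (3) by $1+\lambda$, and measure time in units of $1/\varepsilon$. The resulting path $x=(r,w,z,v,y)$ is bounded. Clipping can only pull a coordinate toward zero, so for every real coordinate
$$x_k\dot x_k\le x_kf_k(x)+O(\tau^{-1/2}).\tag{17}$$
If $\limsup|x_k|\le1$, clipping in that coordinate eventually stops, and then
$$\dot x_k=f_k(x)+O(\tau^{-1/2}).\tag{18}$$

### C.2. The clock and the oscillators

**Lemma 3.** *Almost surely, $|r(\tau)|\asymp\tau^{-1/(m-1)}$.*

*Proof.* By (17), $r\dot r\le-r^{m+1}+O(\tau^{-1/2})$. Comparison with $C'\tau^{-1/(2m+2)}$, for large $C'$, gives $r=O(\tau^{-1/(2m+2)})$. Work in the closed subsystem $\{r\}$ and omit its superscript. By Lemma 2(c), $\rho_t=O(t^{-c})$ for a deterministic $c>0$.

*Step 1: a scalar recursion.* Regard $r$ as the linear function $(1+\lambda)\rho^1(r^+)$. I claim that for every $N$ there is a polynomial $\Phi$ that equals $r$ on $\mathcal M$ and satisfies
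$$D\Phi\cdot F+\varepsilon\Phi^m=O(\|\rho\|^N).\tag{19}$$
The argument is the usual normal form construction. For $\Phi=r$, the left side vanishes on $\mathcal M$ near zero, by (10).

Let $\mathcal I_l$ be the homogeneous polynomials of degree $l$ that vanish on $\mathcal M$. The operator $\psi\mapsto D\psi\cdot DF(0)\rho$ maps $\mathcal I_l$ into itself. Its eigenvalues there are sums of $l$ eigenvalues of $DF(0)$, at least one of which comes from the quotient by $\mathcal M$. By Lemma 2(b) with $\Lambda=\{0\}$, these sums are negative. The operator is therefore invertible.

If the lowest term on the left of (19) has degree $l$, adding a suitable $\psi\in\mathcal I_l$ to $\Phi$ removes it. This adds only terms of higher degree, which again vanish on $\mathcal M$. Induction proves the claim.

Take $N\ge1/c$, and let $Y_t=\Phi(\rho_t)$ and $\ell=D\Phi(0)\ne0$. Taylor's formula gives
$$Y_{t+1}=Y_t-\varepsilon\alpha_tY_t^m+\alpha_t\ell M_{t+1}+\zeta_t,$$
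where
$$\zeta_t=\alpha_t(D\Phi(\rho_t)-\ell)M_{t+1}+O(\alpha_t/t)+O(\alpha_t^2\log^2t).$$
The martingale $\sum_tt^{-1/2}(D\Phi(\rho_t)-\ell)M_{t+1}$ has conditional variances $O(t^{-1-2c})$, so it converges almost surely. Summation by parts, together with $\gamma>1/2$ for the other two terms, gives
$$\sum_{k\ge t}\zeta_k=o(t^{1/2-\gamma}).$$

Let $N_t=\sum_{k\ge t}\alpha_k\ell M_{k+1}$. It is Gaussian and independent of $Y_t$, with standard deviation of order $t^{1/2-\gamma}$. Almost surely $N_t=o(t^{-\vartheta})$. Define $\bar Y_t=Y_t+N_t+\sum_{k\ge t}\zeta_k$. Then $\bar Y_t\to0$ and
$$\bar Y_{t+1}=\bar Y_t-\varepsilon\alpha_tY_t^m,\qquad \bar Y_t-Y_t=o(t^{-\vartheta}).\tag{20}$$

*Step 2: the clock does not vanish quickly.* Suppose $|\bar Y_t|<t^{-\vartheta}$ for all large $t$. Summing (20) gives $\bar Y_t=O(t^{1-\gamma-m\vartheta})=o(t^{1/2-\gamma})$. Hence $Y_t+N_t=o(t^{1/2-\gamma})$. But independence and the bound on the Gaussian density give
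$$\Pr\big[|Y_t+N_t|\le\iota\,t^{1/2-\gamma}\big]\le C''\iota$$
for every $\iota>0$, with $C''$ independent of $t$ and $\iota$. By Fatou's lemma, the supposed event has probability zero.

*Step 3: the rate.* Almost surely, then, $|\bar Y_t|\ge t^{-\vartheta}$ at arbitrarily large times. At such a time $Y_t/\bar Y_t\in[1/2,2]$, so
$$|\bar Y_{t+1}|=|\bar Y_t|-c_t\alpha_t|\bar Y_t|^m,\qquad \varepsilon2^{-m}\le c_t\le\varepsilon2^m.$$
For large $t$, the map $u\mapsto u-\varepsilon2^m\alpha_tu^m$ increases on $[0,1]$. Also $\alpha_tt^{-(m-1)\vartheta}=o(1/t)$. Thus $|\bar Y_{t+1}|\ge(t+1)^{-\vartheta}$, and the inequality persists forever.

It follows that $|\bar Y_{t+1}|^{1-m}-|\bar Y_t|^{1-m}\asymp\alpha_t$, so $|Y_t|\asymp\tau_t^{-1/(m-1)}$. By (13), $Y_t$ differs from the corresponding value of $r$ by $O(\tau_t^{-1/2})$. ∎

The next step uses a special case of Theorem 1 of Brandière and Duflo (1996), a result in the line of Pemantle (1990). Let $Z_{t+1}=Z_t+\alpha_t(F(Z_t)+M_{t+1})$ under Assumption 1. If $F$ is $C^2$ near a zero $z^*$, and $DF(z^*)$ has an eigenvalue with positive real part, then $\Pr[Z_t\to z^*]=0$.

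**Lemma 4.** *Almost surely, $|w_k|=1+O(\tau^{-1/2})$ for every $k$, and (18) eventually holds in every coordinate.*

*Proof.* Summing (17) over the real and imaginary parts of $w_k$ gives $\limsup|w_k|\le1$. So (18) applies, and
$$\tfrac{d}{d\tau}|w_k|^2=2|w_k|^2(1-|w_k|^2)+O(\tau^{-1/2}).$$
Either $w_k\to0$ or $|w_k|=1+O(\tau^{-1/2})$. In the first case the closed subsystem $\{r,w_k\}$ converges to zero, by Lemma 2(c). Its linearization has the eigenvalue $\varepsilon>0$, so this case has probability zero.

By Lemma 3 and $m>16L$,
$$\tau^{-1/2}=O(p^{4L}).\tag{21}$$
The rates $\beta$, $p^b$ and $\mu$ therefore dominate the error in (17) and have infinite integrals. Using $H\ge0$, we get
$$\tfrac12\tfrac{d}{d\tau}|z_k|^2\le\beta\big(|z_k|-|z_k|^2+o(1)\big),\qquad v\dot v\le p^b\big(v^2/2-v^4+o(1)\big).$$
When $|y|\ge1$ we also have $y\dot y\le\mu(-y^2+o(1))$. Each of $|z_k|,|v|,|y|$ thus has upper limit at most one. ∎

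### C.3. The outcome of the search

**Lemma 5.** *Almost surely, $y\to1$ if $P$ has an integer zero, and $(v,y)\to(0,0)$ if it has none.*

*Proof.* Fix a path satisfying Lemmas 3 and 4. Take a large time $\tau_0$, freeze $p=p(\tau_0)$, and consider the window $[\tau_0,\tau_0+p^{-L}]$. By continuity, every large time is the end of such a window. It suffices to estimate $v$ and $y$ at the end.

*Step 1: freezing the clock.* By (21), the errors in (18) and the derivative of $r^2$ are $O(p^{4L})$ on the window. So $r^2=p+O(p^{3L})$. Integrating the equation for $\arg w_k$ gives
$$w_k=e^{\mathrm i\phi_k}+O(p^{2L}),$$
where $\phi_k$ is affine in time with slope $\omega_k$. From now on let $X_k=(\cos\phi_k/p)^3$, and evaluate $H$ at this $X$ and the frozen $p$. Since $f$ is polynomial, the last three equations of (16) hold with error $O(p^{2L})$. In particular,
$$\dot z_k=\mathrm i\dot X_kz_k+\beta(1-z_k)+O(p^{2L}).$$

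*Step 2: computing sines.* The function $\hat z_k=z_ke^{-\mathrm iX_k}$ satisfies
$$\dot{\hat z}_k=\beta(e^{-\mathrm iX_k}-\hat z_k)+O(p^{2L}).$$
By symmetry, the average of $e^{-\mathrm iX_k}$ over a period is the real number
$$J=\frac1{2\pi}\int_0^{2\pi}\cos\big(p^{-3}\cos^3\phi\big)\,d\phi.$$
Apply the method of stationary phase. The nondegenerate stationary points $0$ and $\pi$ contribute $O(p^{3/2})$. The cubic stationary points $\pm\pi/2$ give
$$\frac Jp\to\frac2\pi\int_0^\infty\cos(u^3)\,du=\frac{\sqrt3\,\Gamma(4/3)}{\pi}=0.492\ldots$$
Thus $1\le(3J/p)^2\le3$ for small $p$.

The function $e^{-\mathrm iX_k}-J$ has a periodic primitive $Z_k=O(1/\omega_k)$. The difference $\hat z_k-J-\beta Z_k$ decays at rate $\beta$, with forcing $-\beta^2Z_k+O(p^{2L})$. Now $\beta/\omega_k\le p^{b+1}$ and $\beta p^{-L}=p^{-2}$. So $\hat z_k=J+O(p^{b+1})$ on the second half of the window. There $\operatorname{Im}z_k=J\sin X_k+O(p^{b+1})$. As $W(X)=O(p^{3-b})$, we obtain
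$$H=G(X)+(3J/p)^2\,W(X)|\sin X|^2+O(p^2).\tag{22}$$

*Step 3: no integer zero.* By (14) and (22), $H\ge2/3$ on the second half of the window. Hence
$$\tfrac d{d\tau}|v|\le p^b(-|v|/6+2\mu),$$
and $v=O(\mu)$ on the last quarter. There $\dot y=-\mu y+O(\mu^2)$. So $v$ and $y$ are both $O(\mu)$ at the end.

*Step 4: an integer zero.* First I show that $v\ge0$ on the second half of the window. In each period of $\phi_0$ there is an interval of length $\pi p^{-b-3}$ on which $X_0\le0$, and hence $H\ge9$. On it, $\dot v\ge p^b(|v|+\mu/2)$ while $v\le0$. So $v$ becomes nonnegative within time $O(p^{-b}\log(1/p))$. It stays nonnegative, because $\dot v>0$ near $v=0$.

Next I show that $X$ visits $U$ regularly. For some $c>0$ and all small $p$, the angles $\phi_k$ with $X_k\in U_k$ include an arc of length $cp$. Any time interval of length $4\pi/\omega_k$ therefore contains a subinterval of length $cp/\omega_k$ on which $X_k\in U_k$. Since $\omega_k=p^2\omega_{k-1}$, this subinterval is longer than $4\pi/\omega_{k-1}$. Descending from $k=n$ to $k=0$, the final $4\pi/\omega_n$ time units of the window contain a visit to $U$ of length $cp^{-b-2}$.

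During this visit $H\le1/4$, by (15) and (22). While $0\le v\le1/4$, we have $\dot v\ge p^b(v/8+\mu/2)$. Thus $v$ reaches $1/4$ within time $O(p^{-b}\log(1/p))$, and it stays at least $1/4$ for the rest of the visit.

Throughout the window,
$$\tfrac d{d\tau}(1-y)=-v^2(1-y)+O(\mu).$$
So $1-y=O(\mu)$ at the end of the visit. At the end of the window, $1-y=O(\mu/\omega_n)=O(p)$. ∎

### C.4. Market outcomes

Let $g$ be the register of $y$. By (6), the current cell is retained with probability $1-\lambda$ and is otherwise redrawn from $\nu$, whatever the actions. The stationary probability of $g$ is therefore $\nu(g)\ge1-\lambda$.

If $P$ has no integer zero, both firms' actions in all three states of $g$ tend to zero. This proves (i) when $\lambda\le\eta$.

If $P$ has an integer zero, both actions in $g^\pm$ tend to $\pm1/(1+\lambda)$. From either state, the probability of moving to $g^+$ is at least
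$$\frac{1-\lambda}2\Big(1+\frac1{1+\lambda}\Big)-o(1).$$
From any state, $g^0$ is entered with probability at most $\lambda$. The stationary probability of $g^+$ is thus eventually $1-O(\lambda)$, with an absolute constant. Both quantities there tend to $1-h/(1+\lambda)=q^C+O(\lambda)$. This proves (ii) for small $\lambda$.

In both cases, Lemmas 3 to 5 give $f(x(\tau))\to0$. By (12), register values change by $o(\alpha_t)$ per period. Lemma 1 and (11) then show that each gate owner's action approaches $\ell_g(x^j_t)$, and that the rival's approaches $-\ell_g(x^j_t)/2$. With (10) and (13), this gives $B(\rho_t)-\rho_t\to0$. Continuity of $B$ proves (iii). ∎

## Appendix D. Proof of Theorem 3

Put $\varphi^i=(I-\delta T_0)V^i$. For $\rho^j\in[-1,1]^S$, equation (1) becomes
$$\varphi^i(s)=\max_{|a|\le1}\big\{u^i(a,\rho^j(s))+a\,(K_i\varphi^i)(s)\big\}+\rho^j(s)\,(K_j\varphi^i)(s).\tag{23}$$
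By (4), $K_1$ and $K_2$ map $\mathbb R^{\mathcal P_k}$ into $\mathbb R^{\mathcal P_{k+1}}$.

### D.1. Proof of (i)

In a regular market, the maximizer of $u^i(a,x)+\theta a$ is Lipschitz in $\theta$. It is also Lipschitz in $x$, with a constant $\beta<1$ that does not depend on $\theta$ or $i$.

Suppose $\rho^j\in\mathbb R^{\mathcal P_k}$. If $\varphi^i\in\mathbb R^{\mathcal P_l}$ for some $l<k$, then the right side of (23) lies in $\mathbb R^{\mathcal P_{l+1}}$. Starting from $l=0$, we get $\varphi^i\in\mathbb R^{\mathcal P_k}$. Hence $K_i\varphi^i\in\mathbb R^{\mathcal P_{k+1}}$.

Let $d_{k,t}$ be the largest value of $|\tilde\rho_t^i(s)-\tilde\rho_t^i(s')|$ over firms and over states in a common block of $\mathcal P_k$. Then $d_{0,t}=0$. Suppose $d_{k,t}\to0$. The previous paragraph, continuity of $V^i$, and (5) give
$$d_{k+1,t+1}\le\big(1-(1-\beta)\alpha_t\big)d_{k+1,t}+o(\alpha_t).$$
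By Lemma 1, $d_{k+1,t}\to0$.

If the variable unravels, both policies therefore become constant across states. Each $K_i$ annihilates constants, so $K_i\varphi^i\to0$. The distance of $\tilde\rho_t$ from the constant Nash profile then satisfies the same inequality, and it tends to zero.

### D.2. Proof of (ii)

Let $\mathcal P$ be the final partition. It has at least two blocks. For $\varphi\in\mathbb R^{\mathcal P}$ and a block $C$, let $\theta_C=(\theta^1_C,\theta^2_C)$ be the common value of $(K_1\varphi,K_2\varphi)$ on $C$. No blocks merge, so the linear maps $\varphi\mapsto\theta_C$ are pairwise distinct. At most one of them is zero. Call its block $C_0$, if it exists.

Choose $\varphi$ so that the $\theta_C$ are distinct, and nonzero for $C\ne C_0$. This excludes finitely many proper subspaces. Adding a constant to $\varphi$ changes no $\theta_C$. We can therefore also require $\varphi(C_0)=0$ and $\varphi(C)>0$ for $C\ne C_0$.

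Choose $b\in(0,1)$ so that, for each $i$, the numbers $\theta_C^i+b\theta_C^j$ are distinct, and nonzero for $C\ne C_0$. This excludes finitely many values. For small $\varepsilon>0$ define the interior actions
$$a_C^i=\varepsilon\,\frac{\theta_C^i+b\theta_C^j}{1-b^2},\qquad\text{so that}\qquad a_C^i-ba_C^j=\varepsilon\theta_C^i.$$

Consider the regular market
$$u^i(a)=-\frac{(a^i-ba^j)^2}{2\varepsilon}+\psi^i(a^j).$$
By Hermite interpolation, choose polynomials $\psi^i$ such that, for all $C$,
$$\psi^i(0)=0,\qquad u^i(a_C)=\varphi(C)-\theta_C\cdot a_C,\qquad(\psi^i)'(a_C^j)=-b\theta_C^i-\theta_C^j.$$
The first two conditions agree at $C_0$. The stage-game Nash equilibrium is $0$, with payoff $0$.

Let $\rho^*$ play $a_C$ on each block $C$. Then $\varphi^1=\varphi^2=\varphi$ solves (23), with maximizers $\rho^*$. So $\rho^*$ is a Markov-perfect equilibrium. Stage payoffs are $0$ on $C_0$, and are $\varphi(C)-O(\varepsilon)>0$ on every other block.

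By the envelope theorem and the condition on $(\psi^i)'$, the right side of (23) has zero derivative in $\rho^j$ at $(\varphi,\rho^*)$. The Bellman operator is smooth there and is a contraction in $V^i$. The implicit function theorem therefore gives $D\varphi^i(\rho^*)=0$. Near $\rho^*$,
$$B^i(\rho)=b\rho^j+\varepsilon K_i\varphi^i,$$
so $\|DB(\rho^*)\|=b<1$. Hence $B$ is a contraction, with some modulus $b'<1$, on a ball of some radius $\varsigma$ around $\rho^*$. This proves asymptotic stability.

Finally, restart the noise process of Appendix A at zero at a large time $t_0$. Its norm is at most $2\sup_{t\ge t_0}\|\xi_t\|$, so with positive probability it stays below $(1-b')\varsigma/2$. This event is independent of $\rho_{t_0}$, which has full support. With positive probability we therefore also have $\|\rho_{t_0}-\rho^*\|\le\varsigma/2$. On the joint event, (5) keeps $\tilde\rho_t$ within $\varsigma/2$ of $\rho^*$, and Lemma 1 gives $\rho_t\to\rho^*$. ∎
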